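\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bld}{\boldsymbol{\Lambda}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\tH}{\tilde{\mathbf{H}}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\DS}{\mathrm{ALDS}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\nH}[1]{\|#1\|_{\mathbf{H}}}
\newcommand{\cond}[1]{($\mathcal C$.#1)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
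\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the oracle property of the adaptive lasso
and Dantzig selector for spatial point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choiruddin, Coeurjolly and Letu\'e proved that the adaptive lasso and the
adaptive linearized Dantzig selector give sparse and asymptotically normal
estimates of a log-linear intensity with a diverging number of covariates. This
paper gives a short, self-contained proof of their theorem. One expansion of the
score serves both estimates, and a projection onto the informative covariates
replaces linear programming duality. The argument needs weaker conditions than
the original one, and the conditions on the dimension and on the tuning
parameters become the same for the two procedures.
\end{abstract}

\section{Introduction}\label{sec:intro}

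The effect of covariates $\bz(u)=\{z_1(u),\dots,z_p(u)\}^\top$ on a spatial
point pattern is commonly described through an intensity of the form
\begin{equation}\label{eq:int}
\rho(u;\bbeta)=\exp\{\bbeta^\top\bz(u)\},\qquad u\in D\subset\mathbb R^d .
\end{equation}
The parameter $\bbeta\in\mathbb R^p$ can be estimated from the Poisson
likelihood, whether or not the process is Poisson \cite{waag}. For large $p$ one
also wants to discard the irrelevant covariates. This can be done by penalizing
the likelihood, as in the adaptive lasso \cite{zou,ccl18}, or by minimizing an
$\ell_1$ norm under a constraint on the score, as in the Dantzig selector
\cite{ct,dicker}.

Choiruddin, Coeurjolly and Letu\'e \cite[Theorem~4.1]{ccl} established the
oracle property for adaptive versions of both methods, when the numbers of
informative and non-informative covariates may grow with the expected number of
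points. They give two unrelated proofs. The lasso is treated along the lines of
\cite{fp}. For the Dantzig selector they derive the dual linear program and
check the optimality conditions for a candidate primal--dual pair. We know of no
other proof of the whole theorem. The later paper \cite{cbc} extends consistency
and sparsity of the lasso to conditional intensities and random tuning
parameters. Selection results for Dantzig selectors in linear models are given
in \cite{gzl,ldz}.

The proof in the present paper rests on two observations. First, the lasso
satisfies the constraint of the linearized Dantzig selector when the score is
linearized at the lasso itself. So a single expansion, with errors measured in
the norm of the sensitivity matrix, handles both estimates. Second, take any
solution of the Dantzig problem and project its linear predictor onto the span
of the informative covariates. This does not change the constraints attached to
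these covariates, and it makes the other constraints slack. It also lowers the
objective strictly, unless the solution was sparse already. Sparsity thus
follows from minimality alone.

Several ingredients are borrowed. That the lasso obeys the Dantzig constraint is
a basic remark in linear models \citep[e.g.][]{brt}. Localization by convexity
and the use of a prediction norm are standard \citep[e.g.][]{hp,vdg,hz}.
Comparing $\ell_1$ norms before and after a projection onto the true support is
how Tropp \cite{tropp} proves exact recovery for basis pursuit, and the matrix
involved is that of the irrepresentable condition \cite{zy}. What we add is that
this projection preserves feasibility in the adaptive Dantzig problem, and the
resulting common treatment of the two estimates. No result of these papers is
used in the proofs.

\section{Background and framework}\label{sec:background}

We keep the setting and notation of \cite{ccl}. For each $n\ge1$, a point
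process $\bX=\bX_n$ on $\mathbb R^d$ is observed in a bounded domain $D_n$. Its
intensity $\rho$ and pair correlation function $g$ are characterized by the
Campbell formulae \citep[see][]{mw}
\begin{equation}\label{eq:campbell}
\mathbb E\sum_{u\in\bX}k(u)=\int k(u)\rho(u)\,\dd u,\qquad
\mathbb E\sum^{\neq}_{u,v\in\bX}k(u,v)=\iint k(u,v)g(u,v)\rho(u)\rho(v)\,\dd u\,\dd v,
\end{equation}
for non-negative measurable $k$.

The true parameter is
$\bbeta_0=(\bbeta_{01}^\top,\mathbf 0^\top)^\top\in\mathbb R^{p_n}$, with
$\bbeta_{01}\in\mathbb R^{s_n}$ and $1\le s_n\le p_n$. Every vector
$\bv\in\mathbb R^{p_n}$ is split accordingly into blocks $\bv_1,\bv_2$, and every
$p_n\times p_n$ matrix $\mathbf M$ into blocks
$\mathbf M_{11},\mathbf M_{12},\mathbf M_{21},\mathbf M_{22}$. Blocks are set in
bold and coordinates, such as $v_j$, are not. We write $\|\cdot\|$ for the
Euclidean norm and $\nu_{\min}$ for the smallest eigenvalue. The amount of data
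is measured by $\mu_n=\int_{D_n}\rho(u;\bbeta_0)\,\dd u$, the mean number of
observed points. All of $D_n$, $\bbeta_0$, $\bz$ and $g$ may depend on $n$, so
increasing domain and infill asymptotics are both covered.

\section{Methodologies}\label{sec:method}

\subsection{Standard methodology}

The Poisson log-likelihood and its gradient are
\[
\ell_n(\bbeta)=\sum_{u\in\bX\cap D_n}\bbeta^\top\bz(u)-\int_{D_n}\rho(u;\bbeta)\,\dd u,
\qquad
\bU_n(\bbeta)=\sum_{u\in\bX\cap D_n}\bz(u)-\int_{D_n}\bz(u)\rho(u;\bbeta)\,\dd u .
\]
The Hessian is $-\bA_n(\bbeta)$, where
$\bA_n(\bbeta)=\int_{D_n}\bz(u)\bz(u)^\top\rho(u;\bbeta)\,\dd u$ is the
sensitivity matrix. By \eqref{eq:campbell}, $\bU_n(\bbeta_0)$ is centered with
covariance matrix
\begin{equation}\label{eq:B}
\bB_n(\bbeta_0)=\bA_n(\bbeta_0)+\int_{D_n}\!\int_{D_n}\bz(u)\bz(v)^\top\{g(u,v)-1\}
\rho(u;\bbeta_0)\rho(v;\bbeta_0)\,\dd u\,\dd v .
\end{equation}

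\subsection{Adaptive lasso (AL)}

Let $\bld_n=\mathrm{diag}(\lambda_{n,1},\dots,\lambda_{n,p_n})$ collect
non-negative tuning parameters, which may be random. The estimate
$\hat\bbeta_{\AL}$ maximizes over $\mathbb R^{p_n}$ the concave function
\[
Q_n(\bbeta)=\mu_n^{-1}\ell_n(\bbeta)-\|\bld_n\bbeta\|_1 .
\]
It is set to $\mathbf 0$ if there is no maximizer. The choice $\bld_n=\mathbf 0$
gives the maximum Poisson likelihood estimate.

\subsection{Adaptive (linearized) Dantzig selector (ALDS)}

Denote the normalized score, linearized at a point $\check\bbeta$, by
\[
\bL_n(\check\bbeta,\bbeta)=\mu_n^{-1}\big\{\bU_n(\check\bbeta)
+\bA_n(\check\bbeta)(\check\bbeta-\bbeta)\big\}.
\]
Given an initial estimate $\tilde\bbeta$, we let $\hat\bbeta_{\DS}$ be any
(measurably chosen) solution of
\begin{equation}\label{eq:alds}
\min\|\bld_n\bbeta\|_1\quad\text{subject to}\quad
|L_{n,j}(\tilde\bbeta,\bbeta)|\le\lambda_{n,j},\quad j=1,\dots,p_n .
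\end{equation}
For positive tuning parameters this is the problem of \cite{ccl}. In the form
\eqref{eq:alds} it also allows unpenalized coordinates.

\section{Asymptotic results}\label{sec:results}

Put $a_n=\max_{j\le s_n}\lambda_{n,j}$ and $b_n=\min_{j>s_n}\lambda_{n,j}$, with
$b_n=\infty$ if $s_n=p_n$. Below, $\bphi$ stands for a deterministic sequence of
vectors in $\mathbb R^{s_n}\setminus\{\mathbf 0\}$, and
$\sigma^2_{\bphi}=\bphi^\top\bB_{n,11}(\bbeta_0)\bphi$. The conditions are
numbered as in \cite{ccl}.
\begin{enumerate}
\item[\cond1] The intensity of $\bX$ on $D_n$ is $\rho(\cdot\,;\bbeta_0)$, given by \eqref{eq:int}.
\item[\cond2] $\mu_n\to\infty$.
\item[\cond3] $\sup_{n,j,u}|z_j(u)|<\infty$ and
$\liminf_n\nu_{\min}\{\mu_n^{-1}\bA_n(\bbeta_0)\}>0$.
\item[\cond4] $\int_{D_n}\int_{D_n}\rho(u;\bbeta_0)\rho(v;\bbeta_0)|g(u,v)-1|\,\dd u\,\dd v=O(\mu_n)$.
\item[\cond5] $\liminf_n\nu_{\min}\{\mu_n^{-1}\bB_{n,11}(\bbeta_0)\}>0$.
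\item[\cond6] $\sigma_{\bphi}^{-1}\bphi^\top\bU_{n,1}(\bbeta_0)\xrightarrow{d}\mathcal N(0,1)$
for every $\bphi$.
\item[\cond7] For the ALDS estimate only:
$(\tilde\bbeta-\bbeta_0)^\top\bA_n(\bbeta_0)(\tilde\bbeta-\bbeta_0)=o_{\PP}(\sqrt{\mu_n/s_n})$.
\item[\cond8] $s_np_n^2/\mu_n\to0$.
\item[\cond9] $a_n\sqrt{s_n\mu_n}\to0$ and $b_n\sqrt{\mu_n/p_n}\to\infty$ in probability.
\end{enumerate}

Let us check that the hypotheses of \cite{ccl} imply these. Conditions \cond1,
\cond2 and \cond4--\cond6 are assumed there, and so is the first part of \cond3.
In place of the second part, \cite{ccl} asks that $\{\bv^\top\bz(u)\}^2$ be
bounded away from zero, uniformly in $n$, $u\in D_n$ and unit vectors $\bv$.
Integrating against $\rho(u;\bbeta_0)$ gives our eigenvalue bound. The pointwise
requirement cannot hold when $p_n\ge2$, since $\bv$ may be orthogonal to
$\bz(u)$. The eigenvalue bound is what the proofs of \cite{ccl} use, and it is
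the form adopted in \cite{cbc}.

Conditions \cond8 and \cond9 follow at once from their counterparts in
\cite{ccl}:
\[
\begin{array}{llll}
\text{AL:}&\max(p_n^4,s_n^2p_n^3)/\mu_n\to0,&\quad a_n\sqrt{s_n\mu_n}\to0,&\quad b_n\sqrt{\mu_n/p_n^2}\to\infty;\\[3pt]
\text{ALDS:}&s_n^3p_n^4/\mu_n\to0,&\quad a_n\sqrt{s_n^3\mu_n}\to0,&\quad b_n\sqrt{\mu_n/p_n^3}\to\infty.
\end{array}
\]
Finally, \cite{ccl} assumes
$\|\tilde\bbeta-\bbeta_0\|=O_{\PP}(\sqrt{p_n/\mu_n})$. Since
$\sup_u\|\bz(u)\|^2=O(p_n)$, the quadratic form in \cond7 is then
$O_{\PP}(p_n^2)$, and $p_n^2=o(\sqrt{\mu_n/s_n})$ by the ALDS line above. The
next theorem therefore contains \cite[Theorem~4.1]{ccl}. It is proved in
Appendices~\ref{app:aux}--\ref{app:clt}.

\begin{theorem}\label{thm:main}
Under \cond1--\cond9, each of the estimates $\hat\bbeta=\hat\bbeta_{\AL}$ and
$\hat\bbeta=\hat\bbeta_{\DS}$ has the following properties.
\begin{enumerate}
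\item[(i)] It exists with probability tending to one, and
$\|\hat\bbeta-\bbeta_0\|=O_{\PP}(\sqrt{s_n/\mu_n})$. In particular
$\|\hat\bbeta-\bbeta_0\|=O_{\PP}(\sqrt{p_n/\mu_n})$.
\item[(ii)] Sparsity: $\PP(\hat\bbeta_2=\mathbf 0)\to1$.
\item[(iii)] Asymptotic normality: for every $\bphi$,
\[
\sigma_{\bphi}^{-1}\bphi^\top\bA_{n,11}(\bbeta_0)(\hat\bbeta_1-\bbeta_{01})
\xrightarrow{d}\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

The ALDS estimate in fact exists for every realization, as soon as
$\bA_n(\bbeta_0)$ is non-singular. For the AL estimate, existence has the same
meaning as in \cite[Proposition~B.1]{ccl}, and no more is true in general: if
$p_n=1$, $z_1=1$ and $\lambda_{n,1}=0$, then $Q_n$ has no maximizer when the
pattern is empty.

Proposition~\ref{prop:al} with $\bld_n=\mathbf 0$ shows that, for the maximum
Poisson likelihood estimate, the quadratic form in \cond7 is $O_{\PP}(p_n)$. With
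this usual choice of $\tilde\bbeta$, condition \cond7 follows from \cond8. The
two procedures then have the oracle property under identical conditions, whereas
\cite{ccl} requires more of the Dantzig selector.

\section{Discussion}\label{sec:discussion}

The original proof goes through eight auxiliary statements and two separate
derivations of the limit law. The present one uses one lemma, one proposition
per estimate and a common final step. The dual program, its
Karush--Kuhn--Tucker system and the candidate solution defined through sign
vectors are not needed. Neither are the spectral norm bounds for the blocks of
$\bA_n$ and for their increments. These bounds cost powers of $p_n$ and $s_n$,
which is why the shorter proof also works under weaker conditions.

Random tuning parameters require no extra step. Consider the choice
$\lambda_{n,j}=\lambda_n/|\tilde\beta_j|$, where $\tilde\bbeta$ is the maximum
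Poisson likelihood estimate, assumed to have no zero coordinate. This case was
left open in \cite{ccl}, and consistency and sparsity of the AL estimate were
obtained in \cite{cbc}. If $\min_{j\le s_n}|\beta_{0j}|$ is bounded away from
zero, Proposition~\ref{prop:al} gives $a_n=O_{\PP}(\lambda_n)$ and
$1/b_n=O_{\PP}(\lambda_n^{-1}\sqrt{p_n/\mu_n})$. So \cond9 holds whenever
$p_n/\mu_n\ll\lambda_n\ll1/\sqrt{s_n\mu_n}$, and \cond8 says exactly that this
range is not empty.

\appendix

\section{Additional notation and an auxiliary lemma}\label{app:aux}

From now on $n$ is large and is dropped from the notation, and ``w.h.p.'' means
with probability tending to one. Let
$\avg f=\mu^{-1}\int_Df(u)\rho(u;\bbeta_0)\,\dd u$, which is the mean of $f$
under a probability measure on $D$, and put
\[
\bxi=\mu^{-1}\bU(\bbeta_0),\qquad
\bH=\mu^{-1}\bA(\bbeta_0)=\avg{\bz\bz^\top},\qquad
\nH{\bv}^2=\bv^\top\bH\bv=\avg{(\bv^\top\bz)^2}.
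\]
By \cond3 there is a constant $\kappa$ such that $|z_j|\le\kappa$ and
$\|\bv\|\le\kappa\nH{\bv}$ for all $j$ and $\bv$. In particular $\bA(\bbeta_0)$
is positive definite, and so is every $\bA(\bbeta)$, because
$\rho(\cdot\,;\bbeta)>0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sup_D|\bv^\top\bz|\le\kappa^2\sqrt p\,\nH{\bv},\qquad
\|\bH\bv\|_\infty=\max_j|\avg{z_j\,\bv^\top\bz}|\le\kappa\nH{\bv}.
\end{equation}

Two scales occur, $r=\sqrt{p/\mu}$ and $\tau=1/\sqrt{s\mu}$. They satisfy
$s\tau\le r$, and conditions \cond7--\cond9 read
\begin{equation}\label{eq:scales}
\nH{\tilde\bbeta-\bbeta_0}^2=o_{\PP}(\tau),\qquad r^2=o(\tau),\qquad
a=o_{\PP}(\tau),\qquad b/r\xrightarrow{\PP}\infty .
\end{equation}
By \eqref{eq:B}, \cond3 and \cond4, $\mathbb E\,\xi_j^2=O(1/\mu)$ uniformly in
$j$. Markov's inequality then yields
\begin{equation}\label{eq:score}
\|\bxi\|=O_{\PP}(r),\qquad\|\bxi_1\|=O_{\PP}(\sqrt{s/\mu}).
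\end{equation}

\begin{lemma}\label{lem}
Assume \cond1--\cond4, \cond8 and \cond9. Let $\check\bbeta$ and $\bbeta$ be
random vectors with $\nH{\check\bbeta-\bbeta_0}^2=o_{\PP}(\tau)$ and
$\nH{\bbeta-\bbeta_0}=O_{\PP}(r)$. Then
\begin{enumerate}
\item[(i)] $\sup_D|(\check\bbeta-\bbeta_0)^\top\bz|\le1$ w.h.p.;
\item[(ii)] $\|\bL(\check\bbeta,\bbeta)-\bxi+\bH(\bbeta-\bbeta_0)\|_\infty=o_{\PP}(\tau)$;
\item[(iii)] $\|\bL(\check\bbeta,\bbeta)\|_\infty<b$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the functions $x=(\check\bbeta-\bbeta_0)^\top\bz$ and
$y=(\bbeta-\bbeta_0)^\top\bz$ on $D$. By \eqref{eq:cs},
$\sup_Dx^2=o_{\PP}(p\tau)$, and $p\tau\le p/\sqrt\mu\to0$. This proves (i).

Since $\rho(\cdot\,;\check\bbeta)=e^x\rho(\cdot\,;\bbeta_0)$, we have
$\bL(\check\bbeta,\bbeta)=\bxi-\avg{\bz(e^x-1)}+\avg{\bz e^x(x-y)}$. Adding
$\bH(\bbeta-\bbeta_0)=\avg{\bz y}$, we get
\[
\bL(\check\bbeta,\bbeta)-\bxi+\bH(\bbeta-\bbeta_0)
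=\big\langle\bz\,\{(1-e^x+xe^x)-y(e^x-1)\}\big\rangle .
\]
For $|x|\le1$, the power series give $|1-e^x+xe^x|\le x^2$ and
$|e^x-1|\le2|x|$. So w.h.p.\ every coordinate of the right-hand side is at most
$\kappa\avg{2x^2+y^2}=o_{\PP}(\tau)+O_{\PP}(r^2)=o_{\PP}(\tau)$ in absolute value.
This proves (ii).

By (ii), \eqref{eq:cs} and \eqref{eq:score},
$\|\bL(\check\bbeta,\bbeta)\|_\infty\le\|\bxi\|+\kappa\nH{\bbeta-\bbeta_0}+o_{\PP}(\tau)=O_{\PP}(r)$.
As $b/r\to\infty$ in probability, (iii) follows.
\end{proof}

\section{Existence and sparsity when $\hat\bbeta=\hat\bbeta_{\AL}$}\label{app:al}

\subsection{Existence of a consistent maximizer}

\begin{proposition}\label{prop:al}
Assume \cond1--\cond4, \cond8 and $a=o_{\PP}(\tau)$. Then w.h.p.\ $Q$ has a
unique maximizer, and $\nH{\hat\bbeta_{\AL}-\bbeta_0}=O_{\PP}(r)$.
\end{proposition}

\begin{proof}
Let $\varepsilon=\kappa(\|\bxi\|+a\sqrt s)=O_{\PP}(r)$ and
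$R=1/(\kappa^2\sqrt p)$. Since $r/R=\kappa^2p/\sqrt\mu\to0$, we have
$3\varepsilon<R$ w.h.p., and we work on this event. If
$\nH{\bbeta-\bbeta_0}\le R$, then $y=(\bbeta-\bbeta_0)^\top\bz$ satisfies
$|y|\le1$ by \eqref{eq:cs}. Hence $e^y-1-y\ge y^2/2+y^3/6\ge y^2/3$, and
\begin{align*}
Q(\bbeta)-Q(\bbeta_0)
&=\bxi^\top(\bbeta-\bbeta_0)+\sum_{j=1}^p\lambda_j(|\beta_{0j}|-|\beta_j|)-\avg{e^y-1-y}\\
&\le\varepsilon\nH{\bbeta-\bbeta_0}-\tfrac13\nH{\bbeta-\bbeta_0}^2,
\end{align*}
because the terms with $j>s$ are non-positive. The closed convex set
$\{Q\ge Q(\bbeta_0)\}$ thus contains $\bbeta_0$ but no point with
$3\varepsilon<\nH{\bbeta-\bbeta_0}\le R$. By convexity it lies in the ball
$\nH{\bbeta-\bbeta_0}\le3\varepsilon$. So $Q$ attains its global maximum in this
ball, at a single point by strict concavity.
\end{proof}

\subsection{Sparsity property}

Write $\hat\bbeta=\hat\bbeta_{\AL}$. The gradient of $\ell/\mu$ at $\hat\bbeta$
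is $\bL(\hat\bbeta,\hat\bbeta)$, so maximality in the $j$th coordinate gives
\begin{equation}\label{eq:foc}
|L_j(\hat\bbeta,\hat\bbeta)|\le\lambda_j,\qquad\text{with equality if }\hat\beta_j\ne0 .
\end{equation}
By Proposition~\ref{prop:al} and $r^2=o(\tau)$, Lemma~\ref{lem} applies with
$\check\bbeta=\bbeta=\hat\bbeta$. By its part (iii), w.h.p.\ the inequality in
\eqref{eq:foc} is strict for all $j>s$, and then $\hat\bbeta_2=\mathbf 0$.\qed

\section{Existence and sparsity when $\hat\bbeta=\hat\bbeta_{\DS}$}\label{app:ds}

\subsection{Existence of a solution}

Put $\tH=\mu^{-1}\bA(\tilde\bbeta)$ and abbreviate $\bL(\tilde\bbeta,\bbeta)$ to
$\bL(\bbeta)$, so that
\begin{equation}\label{eq:affine}
\bL(\bbeta)=\bL(\bbeta_0)-\tH(\bbeta-\bbeta_0).
\end{equation}
The feasible set of \eqref{eq:alds} is the inverse image of the box
$\prod_j[-\lambda_j,\lambda_j]$ under this affine bijection. It is non-empty and
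compact, so the minimum is attained.

\subsection{Sparsity property}

\begin{proposition}\label{prop:ds}
Assume \cond1--\cond4 and \cond7--\cond9. Then $\hat\bbeta=\hat\bbeta_{\DS}$
satisfies $\hat\bbeta_2=\mathbf 0$ w.h.p., and
$\nH{\hat\bbeta-\bbeta_0}=O_{\PP}(r)$.
\end{proposition}

\begin{proof}
We have $\tH=\avg{\bz\bz^\top e^x}$ with $x=(\tilde\bbeta-\bbeta_0)^\top\bz$. By
Lemma~\ref{lem}(i) we may work on the event where $1/3\le e^x\le3$ on $D$. There
the entries of $\tH$ are at most $3\kappa^2$ in absolute value. Moreover, if
$\bv_2=\mathbf 0$ then
$\nH{\bv}^2\le3\bv_1^\top\tH_{11}\bv_1\le3\kappa\nH{\bv}\|\tH_{11}\bv_1\|$, that is,
\begin{equation}\label{eq:inv}
\nH{\bv}\le3\kappa\|\tH_{11}\bv_1\|\qquad\text{whenever }\bv_2=\mathbf 0 .
\end{equation}
Define the projection $\bbeta^*$ of $\hat\bbeta$ by
\[
\bbeta^*_1=\hat\bbeta_1+\bw,\qquad\bbeta^*_2=\mathbf 0,\qquad
\text{where }\ \bw=\tH_{11}^{-1}\tH_{12}\hat\bbeta_2 .
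\]

We first show that $\bbeta^*$ is feasible w.h.p. The first block of
$\tH(\bbeta^*-\hat\bbeta)$ vanishes, so $\bL_1(\bbeta^*)=\bL_1(\hat\bbeta)$. Thus
$\bbeta^*$ satisfies the first $s$ constraints, and
$\|\bL_1(\bbeta^*)\|\le a\sqrt s$. Lemma~\ref{lem}(ii) with $\bbeta=\bbeta_0$
gives $\|\bL_1(\bbeta_0)\|\le\|\bxi\|+o_{\PP}(\tau\sqrt s)$. By
\eqref{eq:affine} and \eqref{eq:inv},
\begin{equation}\label{eq:star}
\nH{\bbeta^*-\bbeta_0}\le3\kappa\|\bL_1(\bbeta_0)-\bL_1(\bbeta^*)\|=O_{\PP}(r).
\end{equation}
Lemma~\ref{lem}(iii) now shows that w.h.p.\ $\bbeta^*$ satisfies the remaining
constraints as well.

We next compare the objectives. (If $s=p$, then $\bbeta^*=\hat\bbeta$ and we are
done.) By \eqref{eq:inv} with $\bv_1=\bw$,
\[
\|\bw\|_1\le\sqrt s\,\|\bw\|\le3\kappa^2\sqrt s\,\|\tH_{12}\hat\bbeta_2\|
\le9\kappa^4s\,\|\hat\bbeta_2\|_1 .
\]
When $\bbeta^*$ is feasible, the minimality of $\hat\bbeta$ therefore gives
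\[
0\le\|\bld\bbeta^*\|_1-\|\bld\hat\bbeta\|_1
\le a\|\bw\|_1-b\|\hat\bbeta_2\|_1
\le(9\kappa^4sa-b)\,\|\hat\bbeta_2\|_1 .
\]
By \eqref{eq:scales}, $sa=o_{\PP}(s\tau)=o_{\PP}(r)$, so $9\kappa^4sa<b$ w.h.p.
This forces $\hat\bbeta_2=\mathbf 0$. Then $\hat\bbeta=\bbeta^*$, and
\eqref{eq:star} is the stated rate.
\end{proof}

\section{Asymptotic normality for both estimates}\label{app:clt}

Let $(\check\bbeta,\hat\bbeta)$ be either $(\hat\bbeta_{\AL},\hat\bbeta_{\AL})$
or $(\tilde\bbeta,\hat\bbeta_{\DS})$. By Appendices~\ref{app:al}
and~\ref{app:ds}, this pair satisfies the hypotheses of Lemma~\ref{lem}, and
$\hat\bbeta_2=\mathbf 0$ w.h.p. By \eqref{eq:foc} or \eqref{eq:alds}, w.h.p.\
$|L_j(\check\bbeta,\hat\bbeta)|\le a$ for all $j\le s$. The first $s$
coordinates in Lemma~\ref{lem}(ii) therefore give
\begin{equation}\label{eq:final}
\|\bH_{11}(\hat\bbeta_1-\bbeta_{01})-\bxi_1\|\le\sqrt s\,\{a+o_{\PP}(\tau)\}
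=o_{\PP}(\mu^{-1/2}).
\end{equation}
Since $\nu_{\min}(\bH_{11})\ge\kappa^{-2}$, the rate in
Theorem~\ref{thm:main}(i) follows from \eqref{eq:final} and \eqref{eq:score}. By
\cond5, $\|\bphi\|/\sigma_{\bphi}=O(\mu^{-1/2})$. Multiplying the vector in
\eqref{eq:final} by $\mu\,\sigma_{\bphi}^{-1}\bphi^\top$, we obtain
\[
\sigma_{\bphi}^{-1}\bphi^\top\bA_{11}(\bbeta_0)(\hat\bbeta_1-\bbeta_{01})
=\sigma_{\bphi}^{-1}\bphi^\top\bU_1(\bbeta_0)+o_{\PP}(1).
\]
Condition \cond6 and Slutsky's lemma give (iii), which completes the proof of
Theorem~\ref{thm:main}.\qed

\end{document}
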